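# Estimation of the sharpness of an unknown support curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a density on $[0,1]^d\times\mathbb R$ vanishes above an unknown Hölder boundary $g$ and behaves like $\{g(x)-y\}^{\alpha(x)}$ just below it, up to a polynomially small second-order term. We determine the minimax exponent for estimating the sharpness $\alpha(x_0)>-1$, in every dimension and for every known degree of smoothness of $g$. There are three regimes. In the first, not knowing $g$ costs nothing in the exponent. In the second, which occurs only when $\alpha(x_0)>1$, the rate is set by the accuracy with which $g$ is located. In the third, an estimator based on close pairs of observations overcomes that limit, and is optimal. The upper and lower bounds agree up to arbitrarily small powers of the sample size. In an explicit part of the third regime the upper bound also requires bounds on derivatives of the second-order term.

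AMS 2020 subject classification. Primary 62G32; secondary 62C20, 62G05.

Key words. Boundary, Close pairs, Extreme-value index, Frontier function, Minimax rate, Pickands' estimator.

## 1 Introduction

In frontier estimation and in image analysis, the choice of method depends on how sharp the boundary is. Gijbels and Peng (2000) allow the density to be infinite, positive or zero at the boundary, and recommend different estimators according to the sign of its exponent. The exponent also enters the limit laws of frontier estimators; see Daouia, Florens and Simar (2010). It is rarely known, and it describes the data at small distances from a curve which is itself unknown. We ask how accurately it can be estimated.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be i.i.d. with density $f$ on $[0,1]^d\times\mathbb R$. We assume that $f(x,y)=0$ for $y>g(x)$ and that

$$
f(x,g(x)-u)=a(x)\,u^{\alpha(x)}\{1+r(x,u)\},\qquad r(x,u)=O(u^\beta),\qquad 0<u\le 1. \tag{1.1}
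$$

We call $u$ the depth. The boundary has Hölder smoothness $s$, and $\alpha$ is Hölder at $x_0$ with exponent $t$, where $t=\infty$ means that $\alpha$ is constant. Put $\kappa(x)=1+\alpha(x)$ and $\kappa=\kappa(x_0)$, so that $-1/\kappa$ is the extreme-value index at $x_0$.

Without covariates the best rate is $n^{-\beta/(\kappa+2\beta)}$; see Hall and Welsh (1984) and Drees (1998). With covariates the usual approach is to pool the responses in a strip and apply a univariate estimator. This is done by Gijbels and Peng (2000), Daouia, Gardes and Girard (2013), Stupfler (2013) and Jirak, Meister and Reiss (2014). The variation of $g$ across the strip then causes a bias. Drees, Neumeyer and Selk (2019) study the effect of an estimated boundary on the empirical distribution of the residuals. We know of no earlier lower bound for estimating $\alpha$ that accounts for the unknown boundary.

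To state our result, let

$$
\nu=\frac ds,\quad \bar s=\min(s,1),\quad \lambda=\beta\Big(2+\frac dt\Big),\quad D=\frac{\beta(\kappa-2)_+}{1+\beta},\quad \mu=\frac d{\bar s}+(2\kappa-1)_+,
$$

$$
\tau_0=\frac1{\kappa+\nu-D},\qquad \tau_1=\frac1{\kappa+\lambda},\qquad \tau_2=\tau_0\,\frac{2\kappa+\mu+\nu-2D}{2\kappa+\mu+\lambda}. \tag{1.2}
$$

We show that the minimax rate is $n^{-\rho}$, up to arbitrarily small powers of $n$, where

$$
\rho=\beta\min\{\tau_1,\max(\tau_0,\tau_2)\}=
\begin{cases}
\beta\tau_1 & \text{if } \nu\le\lambda+D,\\
\beta\tau_0 & \text{if } \lambda+D\le \nu\le\lambda+2D,\\
\beta\tau_2 & \text{if } \nu\ge\lambda+2D.
\end{cases} \tag{1.3}
$$

The lower bound holds in all three cases. The upper bound holds under (1.1) in the first two cases, and in the third when inequality (3.1) below is satisfied. Otherwise it requires bounds on derivatives of $r$ with respect to $u$.

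The three exponents arise as follows. Data at depth $T$ carry a second-order bias $T^\beta$. If $g$ were known, the best depth would be $n^{-\tau_1}$. The boundary can be located to within about $\delta=n^{-\tau_0}$; for $d=1$, exponents of this kind go back to Härdle, Park and Tsybakov (1995) and Hall, Nussbaum and Stern (1997). A suitable statistic of the residuals works at every depth larger than $\delta$, which gives the first two cases.

At smaller depths a single residual is swamped by the error in the boundary. That error nearly cancels in the difference of two residuals whose covariates are close. Balancing bias and variance for such pairs leads to

$$
n^2\,T^{\lambda+2\kappa}\,\delta^{\nu}\,(T/\delta)^{\mu}=1, \tag{1.4}
$$

whose solution is $T=n^{-\tau_2}$. The lower bound shows that triples and larger clusters cannot improve the exponent.

Close pairs are familiar from variance estimation; see Robins et al. (2008), Shen et al. (2020) and, for recent lower bounds, Aronow and Lopatto (2026). Recovering a squared Fourier transform from differences is used in deconvolution by Delaigle, Hall and Meister (2008). Our test functions are insensitive to a preliminary estimate to high order, in the spirit of Mackey, Syrgkanis and Zadik (2018). The lower bound uses the method of two fuzzy hypotheses (Tsybakov, 2009). Its main new step is a bound on the Fisher information, obtained by integrating by parts along perturbations of the boundary that are chosen separately for each observation.

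The estimators are defined in Section 2. The upper and lower bounds are proved in Section 3, and the first stage of the procedure is given in Section 4.

## 2 Definition of the estimators

Fix $x_0\in[0,1]^d$ and constants $0<s,\beta<\infty$, $0<t\le\infty$, $-1<\alpha_-<\alpha_+$ and $M\ge1$. All functions are measurable.

**Condition A.**

A1. The derivatives of $g$ up to order $\lceil s\rceil-1$ are bounded by $M$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

A2. $1/M\le a(x)\le M$.

A3. $\alpha_-\le\alpha(x)\le\alpha_+$ and $|\alpha(x)-\alpha(x_0)|\le M|x-x_0|^t$. If $t=\infty$, then $\alpha$ is constant.

A4. $|r(x,u)|\le Mu^\beta$.

A5. $|u^j\partial_u^j r(x,u)|\le Mu^\beta$ for $1\le j\le j_0$, where $j_0>1+\alpha_++\beta$ is a fixed integer.

**Remark 1.** No continuity in $x$ is required of $a$, of $r$ or of the design density.

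Throughout, $\eta>0$ is small and $J$ is a large integer chosen after $\eta$. The constants $C$ and $c$ may depend on these and on the constants in Condition A. Constants implied by $O(\eta)$ depend on Condition A only.

Four fifths of the sample are used to compute preliminary estimates $\tilde\kappa$ and $\hat g$. The remaining observations are numbered $1,\ldots,n$, which affects only constants. Evaluate (1.2) at $\tilde\kappa$ and put

$$
\delta=n^{-\tau_0+\eta},\qquad
T=\begin{cases} n^{-\min(\tau_0,\tau_1)+2\eta}&\text{if }\tau_2\le\tau_0+3\eta,\\ n^{-\tau_2+\eta}&\text{otherwise.}\end{cases} \tag{2.1}
$$

Let $h=T^{\beta/t}$ and $W=\{x\in[0,1]^d:|x-x_0|\le h\}$. Cut $[0,1]^d$ into cubes of side $b=1/\lceil\delta^{-1/s}\rceil$, and write $e=\hat g-g$. Proposition 4.1 shows that, with probability tending to one,

$$
|\tilde\kappa-\kappa|\le n^{-c_0},\qquad |e(x)|\le A\delta,\qquad |e(x)-e(x')|\le A\delta\,(|x-x'|/b)^{\bar s} \tag{2.2}
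$$

for all $x,x'$ in a common cube that meets $W$. Here $c_0>0$ and $A$ are known, and $c_0$ does not depend on $\eta$ or $J$. The residuals are $R_i=\hat g(X_i)-Y_i$.

Choose a smooth function $\varphi$ with compact support in $(1,2)$ such that

$$
\int\varphi(v)\,dv=1,\qquad \int\varphi(v)\,v^j(\log v)^k\,dv=0\quad\text{for } 0<|j|\le J,\ 0\le k<J.
$$

This is possible because the functions $v^j(\log v)^k$ are linearly independent. Put $\varphi_z(v)=v^{-z}\varphi(v)$. By Taylor's formula, for bounded $z$ and $z'$,

$$
\int\varphi_z(v)v^{z'}dv=1+O(|z-z'|),\qquad \int\varphi_z(v)v^{z'+j}dv=O(|z-z'|^J),\quad 0<|j|\le J. \tag{2.3}
$$

Like the estimator of Pickands (1975), both of our estimators compare two scales. The *residual estimator* is

$$
\hat\alpha_1=\log_2\frac{V_1(2T)}{V_1(T)}-1,\qquad V_1(T)=\sum_i \mathbf 1\{X_i\in W\}\,\varphi_{\tilde\kappa-1}(R_i/T).
$$

For the second estimator let $\theta=T/\delta$, and subdivide each cube into small cubes of side $w\asymp b(\theta n^{-\eta})^{1/\bar s}$. Write $i\sim j$ if $i\ne j$ and $X_i,X_j$ lie in a common small cube contained in $W$. Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put

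$$
\chi_i=\chi\Big(\frac{R_i}{2A\delta}\Big),\qquad \Phi(v)=\int\varphi_{-2\tilde\kappa}(\omega)\cos(\omega v)\,d\omega .
$$

The *pair estimator* is

$$
\hat\alpha_2=\frac12\log_2\frac{V_2(2T)}{V_2(T)}-1,\qquad V_2(T)=\sum_{i\sim j}\chi_i\chi_j\,\Phi\Big(\frac{R_i-R_j}{T}\Big).
$$

The window and the cubes are kept fixed when $T$ is doubled. We take $\hat\alpha=\hat\alpha_1$ in the first case of (2.1) and $\hat\alpha=\hat\alpha_2$ in the second. If the logarithm is undefined, we take $\hat\alpha=\tilde\kappa-1$.

## 3 Main results

### 3.1 Rate of convergence of the estimators

**Theorem 3.1.** *Let $\mathcal F$ be the class of densities satisfying (1.1), A1–A4, and either A5 or*

$$
(2\kappa+2\beta-1)_+(\tau_2-\tau_0)\le\beta\tau_2. \tag{3.1}
$$

*For every $\eta_0>0$ one can choose $\eta$ and $J$ so that*

$$
\sup_{f\in\mathcal F}P_f\big\{|\hat\alpha-\alpha(x_0)|>n^{-\rho+\eta_0}\big\}\to0 .
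$$

*Here $\rho$ and (3.1) are evaluated at the true $\alpha(x_0)$. The estimator depends only on $\eta_0$ and the constants in Condition A.*

**Remark 2.** Inequality (3.1) holds in the first two regimes, where $\tau_2\le\tau_0$. It also holds whenever $\alpha(x_0)\le-1/2$, since always $\tau_2\le2\tau_0$. We do not know the minimax exponent when (3.1) fails and A5 is not assumed.

As an example of the third regime, take a Lipschitz frontier with $d=4$, $\beta=1$ and constant $\alpha=0$. Then (3.1) holds and $\rho=11/45$. A known frontier would give $1/3$, and stopping at depth $\delta$ would give $1/5$.

**Remark 3.** The setting of Gijbels and Peng (2000) has $d=1$, $s=2$ and $t=1$. Their Lipschitz factor $a(x,y)$ is absorbed in $r$ if $\beta\le1$. Their proof gives Pickands' estimator an error of order $m^{-1/2}$, and their conditions on $m$ and the bandwidth keep this above $n^{-\beta/(\kappa+1+2\beta)}$. For $\beta=1$ this exponent equals $\rho=1/(4+\alpha(x_0))$. For $\beta<1$ it is strictly smaller than $\beta\min(\tau_0,\tau_1)$, which the residual estimator attains without A5.

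**Proof of Theorem 3.1.**
Condition on the first stage and assume (2.2). The $\tau_j$ are Lipschitz in $\kappa$, so replacing $\tilde\kappa$ by $\kappa$ changes the powers of $n$ below by factors $1+o(1)$. On $W$ we have $|\kappa(x)-\kappa|\le MT^\beta$. Hence $u^{\kappa(x)}\asymp u^\kappa$ for $T\le u\le1$. Take $J>2+\alpha_++\beta$ so large that $n^{-\eta J}$ and $\sup_W|\kappa(x)-\tilde\kappa|^J$ are $O(T^\beta)$.

*The residual estimator.* For $|e|\le T/2$, (1.1) gives

$$
\int\varphi_z\Big(\frac{u+e}{T}\Big)f(x,g(x)-u)\,du=a(x)T^{\kappa(x)}\Big\{\int\varphi_z(v)\Big(v-\frac eT\Big)^{\kappa(x)-1}dv+O(T^\beta)\Big\}. \tag{3.2}
$$

Take $z=\tilde\kappa-1$ and $e=e(x)$, so that $|e|/T\le An^{-\eta}$. Expand in powers of $e/T$. By (2.3), the terms of order $1,\ldots,J-1$ and the remainder are $O(T^\beta)$. Therefore

$$
EV_1(T)=n\int_W k(x)\,T^{\kappa(x)}\{1+O(T^\beta)\}\,dx,
$$

where $k(x)\asymp1$ does not depend on $T$. The same holds for $2T$, so the ratio of the means is $2^\kappa\{1+O(T^\beta)\}$. The variance divided by the squared mean is at most

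$$
\frac{C}{nh^dT^\kappa}=\frac{CT^{2\beta}}{nT^{\kappa+\lambda}}\le CT^{2\beta}.
$$

Thus the error is $O_p(T^\beta)$, and $T^\beta\le n^{-\rho+O(\eta)}$.

*The pair estimator.* Now $\theta\le n^{-3\eta}$. By (1.2) and (1.4),

$$
nw^d\delta^\kappa\le n^{O(\eta)},\qquad n^2h^dw^dT^{2\kappa+2\beta}\theta^{(2\kappa-1)_+}=n^{O(\eta)}. \tag{3.3}
$$

These imply $(h/w)^d\ge T^{-2\beta}n^{-O(\eta)}$, so $W$ contains of the order of $(h/w)^d$ small cubes. For $x,x'$ in one of them, $\zeta=\{e(x)-e(x')\}/T$ is $O(n^{-\eta})$.

Put

$$
f^0_x(u)=a(x)u^{\alpha(x)}\chi\Big(\frac{u+e(x)}{2A\delta}\Big),\qquad f^1_x(u)=f^0_x(u)\,r(x,u),
$$

$$
B(p,p')=\iint\Phi\Big(\frac{u-u'}T+\zeta\Big)p(u)p'(u')\,du\,du' .
$$

Then $EV_2(T)$ is $n(n-1)$ times the integral of $B(f^0_x+f^1_x,\,f^0_{x'}+f^1_{x'})$ over the pairs $(x,x')$ in a common small cube of $W$.

Use the Fourier transform of $u_+^{\kappa(x)-1}$, and integrate by parts in the portion removed by the cutoff. For $\omega\ge1/\delta$ this gives

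$$
\int e^{i\omega u}f_x^0(u)\,du=a(x)\Gamma(\kappa(x))\,e^{i\pi\kappa(x)/2}\,\omega^{-\kappa(x)}\{1+O((\omega\delta)^{-J})\}. \tag{3.4}
$$

Let $z=\kappa(x)+\kappa(x')$. By (3.4), $B(f_x^0,f_{x'}^0)$ equals $a(x)a(x')\Gamma(\kappa(x))\Gamma(\kappa(x'))T^z$ times

$$
\operatorname{Re}\Big\{e^{i\pi(\kappa(x)-\kappa(x'))/2}\int\varphi_{-2\tilde\kappa}(\omega)\,\omega^{-z}e^{i\omega\zeta}\,d\omega\Big\}+O(\theta^J).
$$

Expanding $e^{i\omega\zeta}$ and using (2.3), we obtain

$$
B(f_x^0,f_{x'}^0)=k(x,x')\,T^z\{1+O(T^\beta)\},
$$

where $k(x,x')\asymp1$ does not depend on $T$.

Formula (3.4) also gives

$$
\Big|\int\Phi\Big(\frac{u-u'}T+\zeta\Big)f^0_{x'}(u')\,du'\Big|\le CT^\kappa\{(1+u/T)^{-J}+\theta^J\},
$$

because the leading term is the Fourier transform of a smooth compactly supported function. Integrating against $|f^1_x|$ shows that both mixed terms are $O(T^{2\kappa+\beta})$.

It remains to bound $B(f_x^1,f^1_{x'})$. Suppose first that A5 holds. Split $f_x^1$ smoothly at $u=1/\omega$, and integrate the outer part by parts $j_0$ times. This shows that its Fourier transform is $O(\omega^{-\kappa(x)-\beta})$, so the term is $O(T^{2\kappa+2\beta})$.

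Without A5, cut the depths into intervals $((l-1)T,lT]$ with $l\le C/\theta$. On the product of intervals $l$ and $l'$ the kernel is bounded by $C(1+|l-l'|)^{-2}$. Hence

$$
|B(f_x^1,f^1_{x'})|\le C\sum_l\big(T^{\kappa+\beta}l^{\kappa+\beta-1}\big)^2\le CT^{2\kappa+2\beta}\,\theta^{-(2\kappa+2\beta-1)_+}\log n .
$$

Under (3.1) this is at most $T^{2\kappa+\beta}n^{O(\eta)}$. In either case

$$
EV_2(T)\asymp n^2h^dw^dT^{2\kappa},\qquad \frac{EV_2(2T)}{EV_2(T)}=4^\kappa\{1+O(T^\beta n^{O(\eta)})\}.
$$

For the variance use the same intervals. The $l$th has mass at most $C\pi_l$, where $\pi_l=T^\kappa l^{\kappa-1}\le C\delta^\kappa$. The variance formula for a U-statistic gives

$$
\operatorname{Var}V_2(T)\le Cn^2h^dw^d\sum_l\pi_l^2+Cn^3h^dw^{2d}\sum_l\pi_l\Big\{\sum_{l'}\frac{\pi_{l'}}{(1+|l-l'|)^2}\Big\}^2 .
$$

The second term is at most $Cnw^d\delta^\kappa$ times the first, and $\sum_l\pi_l^2\le CT^{2\kappa}\theta^{-(2\kappa-1)_+}\log n$. By (3.3), the variance divided by the squared mean is at most $T^{2\beta}n^{O(\eta)}$. The same holds for $2T$.

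Hence the error is $O_p(n^{-\beta\tau_2+O(\eta)})$, and $\beta\tau_2\ge\rho$. All bounds are uniform over $\mathcal F$, so the theorem follows for small $\eta$. □

### 3.2 Optimality of the rate

**Theorem 3.2.** *Let $\alpha_0\in(\alpha_-,\alpha_+)$ and $\kappa=1+\alpha_0$, and assume $M>\max(\kappa,2/\kappa)$. Let $\epsilon=n^{-\rho-\eta_0}$ with $\eta_0>0$, where $\rho$ is evaluated at $\alpha_0$. Within the class defined by (1.1) and A1–A5, consider testing*

$$
\alpha(x_0)=\alpha_0\qquad\text{against}\qquad\alpha(x_0)=\alpha_0-\epsilon .
$$

*The smallest possible sum of the two maximal error probabilities tends to one. Consequently, over the same class,*

$$
\liminf_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_{f:\,|\alpha(x_0)-\alpha_0|\le\epsilon}P_f\{|\hat\alpha-\alpha(x_0)|\ge\epsilon/2\}\ge\tfrac12 .
$$

**Remark 4.** The proof uses a uniform design, so knowing the design density does not help. With $\alpha_0=0$, the theorem limits every test of the hypothesis that the density is finite and positive at the boundary.

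**Proof of Theorem 3.2.**
Write $s_0,\beta_0$ for the values in Condition A. From now on $s>s_0$ and $\beta>\beta_0$ denote slightly larger values, and (1.2) is computed from them. By continuity of $\rho$ we may choose them so that

$$
\epsilon=T^\beta,\qquad T=n^{-\tau},\qquad \tau>\min\{\tau_1,\max(\tau_0,\tau_2)\}.
$$

Put $h=T^{\beta/t}$ and $a_0=\kappa/2$. The $X_i$ will be uniform on $[0,1]^d$. We construct a path of mixtures $P_\vartheta$, $0\le\vartheta\le1$, joining the two hypotheses, and show that its Fisher information $I(\vartheta)$ tends to zero uniformly. This suffices, since the total variation distance between $P_0$ and $P_1$ is at most $\frac12\int_0^1 I(\vartheta)^{1/2}d\vartheta$.

*Step 1: perturbing the exponent.* Let $\psi$ be smooth with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. If $t=\infty$, take $\psi\equiv1$. Put

$$
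\gamma=\gamma(x)=-\vartheta\epsilon\,\psi((x-x_0)/h).
$$

Let $\phi$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. With $\Pi_\alpha(v)=v^{\alpha+J}/\{(\alpha+1)\cdots(\alpha+J)\}$, define

$$
\Delta_\gamma(u)=a_0T^{\alpha_0}\,\frac{d^J}{dv^J}\Big[\phi(v)\{\Pi_{\alpha_0+\gamma}(v)-\Pi_{\alpha_0}(v)\}\Big]_{v=u/T}.
$$

This function integrates to zero and vanishes for $u\ge T$. For $u\le T/2$ it equals $a_0u^{\alpha_0}\{(u/T)^\gamma-1\}$.

Thus $a_0u^{\alpha_0}+\Delta_\gamma(u)$ has the form (1.1), with $\alpha(x)=\alpha_0+\gamma$ and $a(x)=a_0T^{-\gamma}$. Its remainder vanishes for $u\le T/2$. Elsewhere $u^j\partial_u^jr=O(\epsilon\log n)=o(u^{\beta_0})$ for $0\le j\le j_0$. So A2–A5 hold for large $n$.

If $\tau>\tau_1$, take $g=0$ and use this depth density on $(0,1]$, with a fixed extension beyond 1. Then

$$
I(\vartheta)\le Cnh^dT^\kappa\epsilon^2=CnT^{\kappa+\lambda}\to0,
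$$

and we are done. From now on assume $\tau>\max(\tau_0,\tau_2)$.

*Step 2: a random boundary.* Take $\eta<(\tau-\tau_0)/3$ and $J>1/\eta$, and put

$$
\delta=n^{-\tau_0-\eta},\quad b=\delta^{1/s},\quad U=\delta^{1/(1+\beta)},\quad T'=Tn^\eta,\quad \theta=T'/\delta .
$$

Let $G_k$, $k\in\mathbb Z^d$, be independent copies of the centred periodic Gaussian field on $[-2,2]^d$ whose Cameron–Martin norm $\|\cdot\|$ is the Sobolev norm of order $s+d/2$. This norm dominates the supremum norm, and the paths are Hölder of every order below $s$. Let $\psi_1$ be smooth, supported in $(-2,2)^d$ and equal to 1 on $[-3/2,3/2]^d$. Define

$$
g(x)=\delta\sum_k(\psi_1G_k)(x/b-k).
$$

The $k$th term is supported in the cell $Q_k=bk+b(-2,2)^d$. Polynomially many cells meet $[0,1]^d$. By Fernique's theorem, with probability tending to one $g$ satisfies A1 for $s_0$ and $|g|\le\delta\log n$.

Let $\ell(v)=1/(1+v^N)$, where $N>2J+j_0+\kappa+\beta+2$. Define

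$$
p_1(u)=a_0u^{\alpha_0}\ell(u/\delta),\qquad p_2(u)=a_0u^{\alpha_0}\{\ell(u/U)-\ell(u/\delta)\}.
$$

Put $p_3(u)=a_0u^{\alpha_0}\{1-\ell(u/U)\}$ for $0<u\le1$, and extend $p_3$ beyond 1 so that the masses $m_1,m_2,m_3$ of the three functions add up to one. All three vanish for $u\le0$.

Each observation is *near*, *middle* or *far*, with probabilities $m_1,m_2,m_3$. Independently of $g$, it receives a variable $u_i$ with density

$$
\bar p_1=(p_1+\Delta_{\gamma(X_i)})/m_1,\qquad \bar p_2=p_2/m_2\qquad\text{or}\qquad p_3/m_3,
$$

respectively. Set $Y_i=g(X_i)-u_i$ for near and middle observations, and $Y_i=-\delta\log n-u_i$ for far ones. Let $P_\vartheta$ be the resulting law, averaged over $g$.

For typical $g$, the depth density on $(0,1]$ differs from that of Step 1 by $p_3(u-z)-p_3(u)$, where $0\le z\le2\delta\log n$. By the mean value theorem, the $j$th derivative of this difference, $0\le j\le j_0$, is bounded by

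$$
Cz\,u^{\alpha_0-j-1}\min\{1,(u/U)^N\}\le Cz\,U^{-1-\beta_0}\,u^{\alpha_0-j+\beta_0}=o(u^{\alpha_0-j+\beta_0}).
$$

So Condition A holds. Conditioning the prior on typical $g$ changes $P_0$ and $P_1$ by $o(1)$ in total variation. We may therefore use the Gaussian prior.

We record some estimates. We have $m_1\asymp\delta^\kappa$ and $m_2\asymp U^\kappa$. Put

$$
\iota=m_2^{-1}\Big(\delta^\kappa+\delta^2\int_\delta^Uu^{\kappa-3}du\Big).
$$

Then $\iota\le C$ and $m_2\iota\le C\delta^{\kappa-D}\log n$. By the choice of $\delta$,

$$
nb^dm_1+nb^dm_2\,\iota\le n^{-c}. \tag{3.5}
$$

The function $p_2$ is a multiple of $u^{\alpha_0}\{1-\ell(u/\delta)\}\ell(u/U)$, so $|p_2^{(j)}|\le Cu^{-j}p_2$. It follows that

$$
\int\frac{(\bar p_2^{(j)})^2}{\bar p_2}\le C\iota\,\delta^{-2j}\quad(1\le j\le J),\qquad \int\frac{\bar p_2(u)^2}{\bar p_2(u+z)}\,du\le1+C\iota\quad(0\le z\le\delta). \tag{3.6}
$$

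For the second bound, write the integral as

$$
1+\int_0^z\bar p_2+\int\frac{\{\bar p_2(u)-\bar p_2(u+z)\}^2}{\bar p_2(u+z)}\,du .
$$

Then use $\bar p_2(u)\le C\bar p_2(u+z)$ for $u\le\delta$, and the derivative bound for $u>\delta$.

The near density satisfies

$$
\bar p_1(u)\asymp\delta^{-\kappa}u^{\alpha_0}\ell(u/\delta)\max\{1,(u/T)^\gamma\}.
$$

The score $S_i=\partial_\vartheta\log\bar p_1(u_i)$ of a near observation is centred, and vanishes unless $|X_i-x_0|\le2h$ (there is no restriction if $t=\infty$). By the definition of $\Delta_\gamma$,

$$
|S_i|\le C\epsilon\{1+|\log(u_i/T)|\}\mathbf 1\{u_i\le T\},\qquad S_i=\epsilon T^J\,\frac{\Xi_i^{(J)}(u_i)}{\bar p_1(u_i)}. \tag{3.7}
$$

Here $\Xi_i$ is supported in $[0,T]$, has an absolutely continuous derivative of order $J-1$ on $\mathbb R$, and satisfies $|\Xi_i|\le C\bar p_1$.

*Step 3: reduction to one observation.* Reveal the type of every observation, which can only increase the information. The law of the types and the covariates does not depend on $\vartheta$ or $g$. We condition on them until Step 6. The score of the mixture is then $E(\sum_iS_i\mid\text{data})$, where the sum runs over near observations.

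Assign observation $i$ to the cell $Q_k$ for which $X_i\in bk+b[-1/2,1/2)^d$. Let $K_i$ and $N_i$ be the numbers of near and middle observations whose covariates lie in that cell. Let $\mathcal G_i$ be generated by the data and all fields other than $G_k$. We claim that

$$
E\Big\{E\Big(\sum_iS_i\Bigm|\text{data}\Big)\Big\}^2\le4^d\sum_iK_iI_i,\qquad I_i=E\{E(S_i\mid\mathcal G_i)\}^2. \tag{3.8}
$$

To see this, split the indices $k$ into the $4^d$ classes modulo 4 and apply the Cauchy–Schwarz inequality. For each class, condition also on the fields of the other classes. The cells in the class are disjoint. Their contributions are therefore conditionally independent and centred, and their second moments add. A second application of Cauchy–Schwarz, within each cell, gives (3.8).

Fix a large integer $K$ and suppose that $K_i\le K$. We use the coordinates $x/b-k$ on the cell of $i$. Let $v$ be a smooth function supported in $[-3/2,3/2]^d$, chosen using only covariates and types. Suppose that $v(X_i)=1$ and that $v(X_j)\in\{0,1\}$ for every other near observation in the cell. Let $\mathcal J$ be the set of these others with $v(X_j)=1$.

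Decomposing $G_k$ along $v$ gives $g=g^\perp+\xi v$. Here $\xi$ is independent of $g^\perp$ and has the $N(0,\delta^2/\|v\|^2)$ density $\pi$. Adding the orthogonal component of $G_k$ to $\mathcal G_i$ can only increase $I_i$. Call the enlarged $\sigma$-field $\mathcal G$. Given $\mathcal G$, the variable $\xi$ has density

$$
q(\xi)\propto\pi(\xi)\prod_j\bar p_{(j)}\big(g^\perp(X_j)+\xi v(X_j)-Y_j\big). \tag{3.9}
$$

The product runs over the near and middle observations with $v(X_j)\ne0$, and $\bar p_{(j)}$ is the corresponding depth density.

*Step 4: integration by parts.* Put $H=\prod_{j\in\mathcal J}\{1-\phi(u_j/T')\}$. We show that, if $\|v\|\le C/\theta$, then

$$
E\{E(S_iH\mid\mathcal G)\}^2\le C\epsilon^2n^{-2\eta J}(1+N_i\iota)^J. \tag{3.10}
$$

Let $L(\xi)$ be the right-hand side of (3.9) with the $i$th factor omitted. The function $HL$ is $J$ times continuously differentiable in $\xi$. By (3.7) and $J$ integrations by parts,

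$$
E(S_iH\mid\mathcal G)=(-1)^J\epsilon T^J\,E\Big\{\frac{\Xi_i(u_i)}{\bar p_1(u_i)}\,\frac{\partial_\xi^J(HL)}{L}\Bigm|\mathcal G\Big\}.
$$

By Jensen's inequality it suffices to bound the second moment of $\partial_\xi^J(HL)/L$. Apply Leibniz's rule to the following three independent groups of factors.

First, the prior contributes $E(\pi^{(l)}/\pi)^2\le C(\|v\|/\delta)^{2l}\le C(T')^{-2l}$.

Second, for a near observation in $\mathcal J$, the $l$th derivative of $\{1-\phi(u/T')\}\bar p_1(u)$ is bounded by $C(T')^{-l}\bar p_1(u)$.

Third, consider the $l$th derivative of the product over middle observations, divided by that product. It is a sum, over sets of at most $l$ observations, of products of the variables $v(X_j)^{l_j}\bar p_2^{(l_j)}(u_j)/\bar p_2(u_j)$ with $l_j\ge1$ and $\sum l_j=l$. These variables are independent across $j$ and centred, so different sets give orthogonal terms. By (3.6), the second moment is at most $C(T')^{-2l}(1+N_i\iota)^l$.

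Since $T/T'=n^{-\eta}$, this proves (3.10).

For the other near observations in the cell, put $\sigma_j=\min(1,|X_j-X_i|/b)$. Call $i$ *isolated* if $\prod_j\sigma_j^{\bar s}\ge\theta$, and *crowded* otherwise. For an isolated observation we can choose $v$ with $\mathcal J$ empty and $\|v\|\le C/\theta$:

- If $s\le1$, take a bump of radius $\min_j\sigma_j$ about $X_i$, with radius 1 if there are no others. Its norm is at most $C(\min_j\sigma_j)^{-s}$.
- If $s>1$, multiply a bump of radius 1 by $\prod_j\langle x-X_j,X_i-X_j\rangle/|X_i-X_j|^2$. The norm is at most $C\prod_j\sigma_j^{-1}$.

Then $H=1$, and (3.10) bounds $I_i$.

*Step 5: crowded observations.* Consider the $K$ annuli about $X_i$ between the consecutive radii $l/(K+1)$, $l=1,\ldots,K+1$. One of them contains no near observation. Let $v$ decrease from 1 to 0 across that annulus, so that $\|v\|\le C$. The part $S_iH$ is covered by (3.10), and

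$$
|S_i|(1-H)\le\sum_{j\in\mathcal J}Z_j,\qquad Z_j=|S_i|\,\mathbf 1\{u_j\le T'\}.
$$

We claim that

$$
E\{E(Z_j\mid\mathcal G)\}^2\le C\epsilon^2\,\theta^{2\kappa+(2\kappa-1)_+}e^{CN_i\iota}. \tag{3.11}
$$

If $\kappa\le1/2$, this follows from $EZ_j^2\le C\epsilon^2\theta^{2\kappa}$.

Let $\kappa>1/2$. Given $\mathcal G$, the variable $Z_j$ is a function of $\xi$ that vanishes outside an interval of length $T$. By Cauchy–Schwarz,

$$
E\{E(Z_j\mid\mathcal G)\}^2\le T\,E\{Z_j^2\,q(\xi)\}.
$$

Since $\int_{\delta/2}^\delta q(\xi+z)\,dz\le1$, Jensen's inequality gives

$$
q(\xi)\le\frac4{\delta^2}\int_{\delta/2}^\delta\frac{q(\xi)}{q(\xi+z)}\,dz,\qquad
\frac{q(\xi)}{q(\xi+z)}=\frac{\pi(\xi)}{\pi(\xi+z)}\prod_l\frac{\bar p_{(l)}(u_l)}{\bar p_{(l)}(u_l+zv(X_l))}.
$$

The factors in the last expression are independent, and we take their expectations separately. The prior factor has mean $\exp(z^2\|v\|^2/\delta^2)\le C$. By (3.6), the middle observations contribute at most $e^{CN_i\iota}$.

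For a near observation we have $\bar p_1(u+z)\ge c/\delta$ when $u\le\delta$, and $\bar p_1(u+z)\ge c\bar p_1(u)$ when $u>\delta$. Also, $\bar p_1$ is square integrable for large $n$, because $\kappa>1/2$. So each near observation other than $i$ and $j$ contributes at most $C$. Observation $j$, with its indicator, contributes at most

$$
C\delta\int_0^{T'}\bar p_1^2\le C\theta^{2\kappa-1}.
$$

Observation $i$, with the factor $S_i^2$, contributes at most $C\epsilon^2\theta^{2\kappa-1}$ by (3.7). Multiplying these bounds and using $T/\delta\le\theta$ gives (3.11).

*Step 6: averaging over the design.* Condition on $X_i$ and on $i$ being near. By (3.5), $E(K_i\mathbf 1\{K_i>K\})\le Cn^{-cK}$. Since always $I_i\le C\epsilon^2$, the terms of (3.8) with $K_i>K$ have total expectation $o(1)$ if $K$ is large.

Given all the near observations, $N_i$ is binomial with success probability at most $Cb^dm_2$. Hence $Ee^{CN_i\iota}\le C$, again by (3.5). Since $\eta J>1$, the terms (3.10) also contribute $o(1)$ in total.

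Finally, $\sigma^{-d+\bar s\eta}$ is integrable near the origin of $\mathbb R^d$, so

$$
E\prod_j\sigma_j^{-d+\bar s\eta}-1\le\exp(Cnb^dm_1)-1\le Cnb^dm_1 .
$$

By Markov's inequality, $i$ is crowded with probability at most $Cnb^dm_1\theta^{d/\bar s-\eta}$. The expected number of near observations with nonzero score is at most $Cnh^dm_1$. Combining (3.8) and (3.11),

$$
\begin{aligned}
I(\vartheta)&\le o(1)+C\,(nh^dm_1)(nb^dm_1)\,\epsilon^2\,\theta^{2\kappa+\mu-\eta}\\
&\le o(1)+n^{O(\eta)}\,n^2\,T^{\lambda+2\kappa}\,\delta^\nu\,(T/\delta)^\mu .
\end{aligned}
$$

By (1.4), the last term is $n^{-(\tau-\tau_2)(\lambda+2\kappa+\mu)+O(\eta)}$. It tends to zero for small $\eta$, which proves the statement about tests. The statement about estimators follows by deciding for the hypothesis nearer to $\hat\alpha$. □

## 4 First-stage estimation procedure

It remains to construct $\tilde\kappa$ and $\hat g$. The first fit below is a local polynomial envelope, related to those of Hall, Park and Stern (1998) and Jirak, Meister and Reiss (2014). It is refined when $\tilde\kappa>2$.

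**Proposition 4.1.** *Assume (1.1) and A1–A4. For small $\eta$ and large $J$ there are estimators $\tilde\kappa$ and $\hat g$ for which (2.2) holds with probability tending to one, uniformly over the class.*

**Proof.**
Split the observations reserved for this stage into four equal parts, and use a fresh part for each fit or count below. All polynomials have degree at most $\lceil s\rceil-1$.

Divide each cube of side $b\asymp\delta^{1/s}$ into a fixed large number of equal subcubes. By Markov's inequality for polynomials, a polynomial that is bounded by 1 at some point of every subcube is bounded by 2 on the whole cube. Let $P_g$ be the Taylor polynomial of $g$ on the cube, so that $|g-P_g|\le C\delta$. If a polynomial $P$ satisfies

$$
|P-P_g|\le C\delta\quad\text{at some point of every subcube}, \tag{4.1}
$$

then $|P-g|\le C\delta$ on the cube. Moreover, $e=P-g$ satisfies the last inequality of (2.2). For $s\le1$ this holds because $P$ is constant. For $s>1$ it follows from Markov's inequality and $|\nabla(g-P_g)|\le C\delta/b$.

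*The envelope fit with accuracy $\delta$.* Choose $P$ so that, in every subcube,

$$
\Big|\max_i\{Y_i-P(X_i)\}\Big|\le A_1\delta,
$$

where $A_1$ is a large constant. Suppose that $n\delta^{\kappa(x)+\nu}\ge n^c$ on the cubes considered. With probability tending to one, each of their subcubes contains an observation of depth at most $\delta$. Then $P_g$ is an admissible choice.

Any admissible $P$ has $P\ge P_g-C\delta$ at that observation. It also has $P\le P_g+C\delta$ at the observation attaining the maximum. By continuity, (4.1) holds.

*The estimate $\tilde\kappa$.* Put $\kappa_+=1+\alpha_+$, and compute the envelope fit $g_*$ with accuracy $\delta_*=n^{-1/(\kappa_++\nu+1)}$. Let $T_*=n^{-1/\{2(\kappa_++\nu+d+1)\}}$. Let $N(u)$ count the observations with $|X_i-x_0|\le T_*$ and $g_*(X_i)-Y_i\le u$. For $u=T_*$ and $u=2T_*$,

$$
EN(u)=n\int_{|x-x_0|\le T_*}\frac{a(x)\,u^{\kappa(x)}}{\kappa(x)}\,\{1+O(\delta_*/T_*+T_*^\beta)\}\,dx\ge c\,n^{1/2}.
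$$

Let $\tilde\kappa$ be $\log_2\{N(2T_*)/N(T_*)\}$, truncated to $[1+\alpha_-,1+\alpha_+]$. By A3 and Chebyshev's inequality, $|\tilde\kappa-\kappa|\le n^{-c_0}$ with probability tending to one.

*The estimate $\hat g$.* Compute the envelope fit $g_0$ with accuracy $\delta_0=n^{-1/(\tilde\kappa+\nu)+\eta}$, on the cubes within distance $C(h+\delta_0^{1/s})$ of $x_0$. On these cubes $|\kappa(x)-\tilde\kappa|\le n^{-c}$, with $c$ independent of $J$, so the condition for the envelope fit holds. If $\tilde\kappa\le2$, then $\delta_0=\delta$ and we take $\hat g=g_0$.

If $\tilde\kappa>2$, put $U=\delta^{1/(1+\beta)}$. Since

$$
\frac{1+\beta}{\tau_0}=\tilde\kappa+\nu+\beta(2+\nu),
$$

we have $\delta_0/U\to0$ for small $\eta$. On each cube of side $b$ that meets $W$, take a $\delta$-net of the polynomials within $C\delta_0$ of $g_0$. The net has polynomial size. For $P$ in the net and a subcube $Q$, put

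$$
V(P,Q)=\sum_i\mathbf 1\{X_i\in Q\}\,\varphi_{\tilde\kappa-2}\Big(\frac{P(X_i)-Y_i}{U}\Big).
$$

Apply (3.2) with $U$ in place of $T$, and expand to first order in $(P-g)/U$. By (2.3), the constant term is $O(n^{-cJ})=O(U^\beta)$. The linear term has coefficient $-(\kappa(x)-1)\{1+o(1)\}$. Since $U^\beta=\delta/U$, we obtain

$$
EV(P,Q)=-nU^{\kappa-1}\int_Qk_P(x)\{P(x)-g(x)+O(\delta)\}\,dx,\qquad k_P(x)\asymp1 .
$$

The variance is at most $Cnb^dU^\kappa$, and $nb^dU^{\kappa+2\beta}\asymp n^{\eta/\tau_0}$. By Bernstein's inequality, with probability tending to one, all the $V(P,Q)$ are within $nb^dU^{\kappa+\beta}$ of their means.

On each cube let $\hat g$ be any member $P$ of the net such that

$$
|V(P,Q)|\le A_2\,nb^dU^{\tilde\kappa+\beta}\quad\text{for every subcube } Q,
$$

where $A_2$ is a large constant. The member nearest to $P_g$ qualifies. For any qualifying $P$, a positively weighted average of $P-g$ over each subcube is $O(\delta)$. This gives (4.1), and hence (2.2). □

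## References

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Daouia, A., Florens, J.-P. and Simar, L. (2010). Frontier estimation and extreme value theory. *Bernoulli*, **16**, 1039–1063.

Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli*, **19**, 2557–2589.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.*, **36**, 665–685.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.*, **26**, 434–448.

Drees, H., Neumeyer, N. and Selk, L. (2019). Estimation and hypotheses testing in boundary regression models. *Bernoulli*, **25**, 424–463.

Gijbels, I. and Peng, L. (2000). Estimation of a support curve via order statistics. *Extremes*, **3**, 251–277.

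Hall, P., Nussbaum, M. and Stern, S.E. (1997). On the estimation of a support curve of indeterminate sharpness. *Jour. Multiv. Anal.*, **62**, 204–232.

Hall, P., Park, B.U. and Stern, S.E. (1998). On polynomial estimators of frontiers and boundaries. *Jour. Multiv. Anal.*, **66**, 71–98.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084.

Härdle, W., Park, B.U. and Tsybakov, A.B. (1995). Estimation of non-sharp support boundaries. *Jour. Multiv. Anal.*, **55**, 205–218.

Jirak, M., Meister, A. and Reiss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, **42**, 1970–2002.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. 35th International Conference on Machine Learning*.

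Pickands III, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.*, **3**, 119–131.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, **48**, 3589–3618.

Stupfler, G. (2013). A moment estimator for the conditional extreme-value index. *Electron. J. Statist.*, **7**, 2298–2343.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
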